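# Accelerated Three-Operator Splitting with Stale Gradients: Optimal Complexity over Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods for non-linear optimal transport alternate expensive gradient evaluations with cheap projections, and can save work by keeping one gradient for many steps. We determine how many operations of each kind are needed over an intersection of two polyhedra. For a smooth convex loss, a three-operator splitting method with stale gradients and momentum reaches accuracy $\epsilon$ with $O(\epsilon^{-1/2})$ gradients and $O(\sigma\epsilon^{-1/2})$ projections. Gradient sliding, by comparison, guarantees $O(\epsilon^{-1})$ projections. The condition number $\sigma$ depends only on the constraint normals, and is at most $\sqrt2\,n^{3/2}$ for $n\times n$ transport plans with any marginals. For non-convex losses, including Gromov–Wasserstein, the counts are $O(\epsilon^{-2})$ and $O(\sigma\epsilon^{-2})$. All four bounds are optimal up to universal constants among span methods. The key fact is that a sufficiently long block of anchored steps with a frozen gradient obeys the same inequality as an exact proximal gradient step.

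## 1 INTRODUCTION

Many matching problems minimize a smooth loss over the couplings of two distributions $p\in\Delta_m$ and $q\in\Delta_n$:

$$\min_{\gamma\in\mathcal T(p,q)}\ell(\gamma),\qquad \mathcal T(p,q)=\{\gamma\in\mathbb R_+^{m\times n}:\gamma1_n=p,\ \gamma^\top1_m=q\}.\tag{1}$$

The registration loss $\|K_X\gamma-\gamma K_Y\|^2$ is a convex example, and the Gromov–Wasserstein (GW) loss is a non-convex one. Projecting onto $\mathcal T(p,q)$ is itself an optimization problem. However, the polytope is the intersection of the box $[0,1]^{m\times n}$ with an affine space $\bar{\mathcal T}(p,q)$, and projecting onto either takes $O(mn)$ operations. Three-operator splitting (TOS) uses only these projections and the gradient.

Lindbäck, Alvarez-Melis and Johansson (2026) proposed reusing each gradient for up to $\tau$ further TOS steps. They prove an $O(\epsilon^{-2})$ bound for convex losses, with a stepsize of order $\tau^{-2}$, and an $O(\epsilon^{-3})$ bound for non-convex losses. They also ask how resources should be divided between gradients and transport steps. Their bounds deteriorate as $\tau$ grows, so they do not identify a good amount of reuse.

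### Algorithmic challenges

Ideally, a fixed number of splitting steps would replace each exact projection in Nesterov's method. There are two obstacles.

**Rotation.** Splitting iterations can spiral around their fixed points, and momentum then performs poorly (Poon and Liang, 2019). Full acceleration is known mainly under additional smoothness or strong convexity, which the indicator functions in equation 1 lack.

**Degeneracy.** Near degenerate data, a multiplier may have to travel a long way while the residual that drives it is tiny. Standard error bounds for the projection subproblem therefore deteriorate with the marginals.

We overcome both obstacles. First, we show that $O(\sigma)$ anchored steps with one gradient satisfy the basic inequality of the proximal gradient method (Proposition 2). Second, we apply momentum to the splitting variable, which contains both the plan and the multiplier, and obtain an $O(1/T^2)$ rate after $T$ gradients (Theorem 1). Third, the same blocks without momentum find stationary points of non-convex losses, with a gradient count independent of $\sigma$ (Theorem 2). Finally, we prove matching lower bounds (Theorem 3).

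| Loss | Gradients | Projections |
|---|---|---|
| Convex | $\Theta(\sqrt{LR^2/\epsilon})$ | $\Theta(\sigma\sqrt{LR^2/\epsilon})$ |
| Non-convex | $\Theta((L\Delta+\Gamma_0^2)/\epsilon^2)$ | $\Theta(\sigma(L\Delta+\Gamma_0^2)/\epsilon^2)$ |

Here $L$ is the smoothness constant, and $R$ bounds both the initial distance to a solution $x^\star$ and $\|\nabla\ell(x^\star)\|/L$. The quantities $\Delta$ and $\Gamma_0$ are the initial gap and gradient norm. In the worst case, the right number of steps per gradient is therefore $\Theta(\sigma)$, at every accuracy.

**Notation.** Norms are Euclidean (Frobenius for matrices) unless indicated. We write $\iota_S$ for the indicator function of $S$, $f^*$ for the convex conjugate, and $\operatorname{prox}_{\rho f}(y)$ for the minimizer of $f+\frac1{2\rho}\|\cdot-y\|^2$.

## 2 RELATED WORKS

**Gradient sliding.** Lan, Ouyang and Zhou (2021) solve linearly constrained smooth convex problems with $O(\epsilon^{-1/2})$ gradients and $O(\epsilon^{-1})$ constraint operations. The second count cannot be improved without a conditioning assumption (Ouyang and Xu, 2021). Bounds in terms of a condition number are known for equality constraints (Salim et al., 2022). Up to logarithms, they are also known for composite terms whose matrix has full row rank (Zhu et al., 2023). These are the closest results to ours. They do not cover bounded polytopes of positive dimension, whose constraint normals are always dependent.

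**Operator-splitting techniques.** TOS is due to Davis and Yin (2017). Patrinos et al. (2014) accelerate Douglas–Rachford splitting when one term is quadratic. Condat et al. (2026) accelerate primal-dual splitting using strong convexity of the dual. We assume neither.

**Solvers for linear losses.** Mai et al. (2022) and Lu and Yang (2024) develop GPU splitting methods for transport. Error bounds give linear rates for linear programs and for projections onto polyhedra, with constants that depend on the data (Necoara et al., 2019; Applegate et al., 2023). For linear programs, Cole et al. (2023) use variable fixing to obtain a bound polynomial in the dimension, a circuit measure and $\log(1/\epsilon)$. Our concern is general smooth losses.

**Non-convex methods.** The $O(\epsilon^{-3})$ bounds of Yurtsever et al. (2021) and Lindbäck et al. (2026) control a variational inequality averaged over the iterates, which need not certify any single iterate. Zhang and Luo (2020) find stationary points over polyhedra in $O(\epsilon^{-2})$ iterations. Each of their iterations uses a gradient, and their averaging parameter scales as the inverse square of an error-bound constant. Liang and Yang (2026) analyze projected gradient for GW with an inner projection solver.

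**Proof techniques.** Our exchange lemma combines the bound of Hoffman (1952) with the argument behind classical proximity theorems (Cook et al., 1986; Hochbaum and Shanthikumar, 1990). Adding a dual gap to a primal potential follows Zhang and Luo (2020). Our blocks enforce a relative-error condition in the spirit of Monteiro and Svaiter (2013). The momentum calculation follows Beck and Teboulle (2009) and Chambolle and Dossal (2015). The lower bounds adapt the path construction of Scaman et al. (2017); Zhu et al. (2023) prove analogous bounds for matrix-vector oracles.

## 3 THREE-OPERATOR SPLITTING

Consider

$$\min_{x\in\mathbb R^d}\ \varphi(x):=f(x)+g(x)+h(x),\tag{2}$$

with finite infimum $\varphi^\star$. Throughout, $\nabla h$ is $L$-Lipschitz on $\mathbb R^d$ with $L>0$, and

$$f(x)=\sum_i f_i(\langle a_i,x\rangle),\qquad g(x)=\sum_j g_j(\langle b_j,x\rangle).\tag{3}$$

The sums are finite, and $f_i,g_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ are closed, convex and proper. This form includes the indicator of any polyhedron. It also includes $\ell_1$ penalties, anisotropic total variation, and entrywise regularizers such as entropy.

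**The condition number.** Let $\sigma\ge1$ be any number such that

$$\|u\|\le\sigma\|u+v\|\quad\text{for all }u\in\operatorname{span}\{a_i\}_{i\in I},\ v\in\operatorname{span}\{b_j\}_{j\in J},\tag{4}$$

whenever the combined family $\{a_i\}_{i\in I},\{b_j\}_{j\in J}$ is linearly independent. There are finitely many such families, so a finite $\sigma$ exists. Geometrically, $1/\sigma$ is a lower bound on the sine of the angle between the two spans. It does not involve $f_i$, $g_j$ or $h$.

**Proposition 1.** *Let $f$ be separable over the entries of an $m\times n$ matrix, and let $g=\iota_{\bar{\mathcal T}(p,q)}$. Then equation 4 holds with $\sigma=\sqrt{2mn\min(m,n)}$.*

Given a point $y$ and a vector $c$, a splitting step computes

$$x=\operatorname{prox}_{\rho f}(y),\qquad z=\operatorname{prox}_{\rho g}(2x-y-\rho c).\tag{5}$$

Taking $c=\nabla h(x)$ defines the Davis–Yin operator $T_{\rm DY}y=y+z-x$. Its fixed points are exactly the vectors

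$$y^\star=x^\star+\rho u^\star\quad\text{with}\quad u^\star\in\partial f(x^\star),\quad -u^\star-\nabla h(x^\star)\in\partial g(x^\star).\tag{6}$$

### 3.1 Anchored blocks with stale gradients

As in Lindbäck et al. (2026), we freeze $c$ for a block of steps. We change how the results of those steps are combined. Within a block, the iterates are reflected and pulled toward the block's starting point. Between blocks, we extrapolate.

**Algorithm 1** Anchored TOS with stale gradients

**Require:** $w_1$, stepsize $\rho$, block length $\tau$, momentum $(\beta_t)$. Set $w_0^+=w_1$.

1. **for** $t=1,\dots,T$ **do**
2. $\quad \xi_t=\operatorname{prox}_{\rho f}(w_t),\quad c_t=\nabla h(\xi_t),\quad y=w_t$
3. $\quad$ **for** $k=0,\dots,\tau-1$ **do**
4. $\qquad x=\operatorname{prox}_{\rho f}(y),\quad z=\operatorname{prox}_{\rho g}(2x-y-\rho c_t)$
5. $\qquad y\leftarrow w_t+\frac{k+1}{k+2}\cdot\frac{\tau}{\tau+32}\,\big(y+2(z-x)-w_t\big)$
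6. $\quad$ **end for**
7. $\quad x_t=x,\quad z_t=z,\quad w_t^+=w_t+\frac{\tau}{16}(z_t-x_t)$
8. $\quad w_{t+1}=w_t^++\beta_t(w_t^+-w_{t-1}^+)$
9. **end for**

Lines 2–7 form a *block*. For a block started at $w$ with final pair $(x,z)$, write

$$s=\frac{\rho\tau}{16},\qquad G(w)=\frac{x-z}{\rho},\qquad\text{so that}\qquad w^+=w-sG(w).$$

**Implementation.** For equation 1, an inner step consists of clipping, row and column sums, and entrywise affine combinations. The method stores a constant number of matrices and has no inner stopping test. With $m=n$ and $\tau=O(\sigma)$, a block costs $O(n^{7/2})$ operations. This is asymptotically less than the $O(n^4)$ cost of one gradient of a general GW loss.

## 4 CONVERGENCE GUARANTEES

All results in this section assume

$$\tau\ge512\,\sigma,\qquad 0<\rho\le\frac1{L\tau}.\tag{7}$$

The constants have not been optimized. Proofs are in the appendices.

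The analysis rests on the value of the nonsmooth part of the problem after tilting it by $\lambda$ and shifting $f$ by $r$:

$$F_r(z)=f(z+r)+g(z),\qquad \psi(\lambda,r)=\sup_z\{\langle\lambda,z\rangle-F_r(z)\}.$$

The function $\psi$ can be nonsmooth in each argument. Nevertheless, the interaction between the two arguments is of second order.

**Lemma 1.** *For all $\lambda,\lambda'\in\mathbb R^d$ and $r,r'\in\operatorname{dom}f-\operatorname{dom}g$,*

$$\psi(\lambda,r)+\psi(\lambda',r')\le\psi(\lambda,r')+\psi(\lambda',r)+\sigma\|\lambda-\lambda'\|\,\|r-r'\|.$$

**The convex case.** Once a block is long compared with $\sigma$, its progress outweighs this interaction.

**Proposition 2.** *If $h$ is convex, there is a function $E:\mathbb R^d\to\mathbb R$, equal to $\varphi^\star$ on $\operatorname{Fix}T_{\rm DY}$, such that for all $w,w'$,*

$$E(w)\le E(w')+\langle G(w),\,w-w'^+\rangle-\frac s2\|G(w)\|^2.\tag{8}$$

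If $w^+$ were an exact proximal gradient step of length $s$, equation 8 would hold with $E(w)=\varphi(w^+)$. It is the inequality on which Nesterov acceleration is built.

**Theorem 1.** *Let $h$ be convex, let $y^\star$ satisfy equation 6, and put $D=\|w_1-y^\star\|$. Run Algorithm 1 with $\beta_t=\frac{t-1}{t+4}$. Let $\bar x,\bar z$ be the averages of $x_t,z_t$ over $t\le T$, with weights proportional to $t+3$. Then*

$$\|\bar x-\bar z\|\le\frac{256\,D}{\tau T^2},\qquad
\big|f(\bar x)+g(\bar z)+h(\bar z)-\varphi^\star\big|\le\frac{128\,D\,(D+2\rho\|u^\star\|)}{\rho\tau\,T^2}.$$

For polyhedral constraints, the multiplier can be eliminated from this bound.

**Corollary 1.** *Let $f=\iota_A$ and $g=\iota_B$ for polyhedra with normals $a_i$ and $b_j$, and let $h$ be convex. Suppose a solution satisfies $\|w_1-x^\star\|\le R$ and $\|\nabla h(x^\star)\|\le LR$. Take $\tau=\lceil512\sigma\rceil$ and $\rho=1/(L\tau)$. Then $\bar z$ is within distance $R/T^2$ of a point $\tilde z\in A\cap B$ with*

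$$h(\tilde z)-\varphi^\star\le\frac{150\,LR^2}{T^2}.$$

*For equation 1, an exactly feasible plan satisfying this loss bound can be computed from $\bar x$ in $O(mn)$ operations.*

The condition on $\nabla h(x^\star)$ can always be met by enlarging $L$. For the registration loss it holds with $w_1=0$ and $R=1$.

Call a point an *$\epsilon$-solution* if it lies within $\epsilon/(LR)$ of a feasible point whose loss is at most $\varphi^\star+\epsilon$. Corollary 1 produces one after $\lceil\sqrt{150LR^2/\epsilon}\rceil$ blocks. Each block uses one gradient and $O(\sigma)$ projections.

Acceleration also improves the linear rate under an error bound.

**Corollary 2.** *In the setting of Theorem 1, let $Y=\operatorname{Fix}T_{\rm DY}$ and $D=\operatorname{dist}(w_1,Y)$. Suppose $\alpha>0$ and $\alpha\operatorname{dist}(y,Y)\le\|y-T_{\rm DY}y\|$ whenever $\operatorname{dist}(y,Y)\le2D$. If $T\ge12\sqrt{1+16/(\alpha\tau)}$, the weighted average $\bar w$ of the $w_t^+$ satisfies $\operatorname{dist}(\bar w,Y)\le D/2$.*

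Restarting at $\bar w$ thus halves the distance every $O(\tau+\sqrt{\tau/\alpha})$ steps. The standard bound for restarted Halpern iteration on the same operator is $O(1/\alpha)$.

**The non-convex case.** Call $z$ *$\epsilon$-stationary* if some $\tilde z$ satisfies

$$\|z-\tilde z\|\le\epsilon/L,\qquad \operatorname{dist}\big(-\nabla h(\tilde z),\,\partial(f+g)(\tilde z)\big)\le\epsilon.$$

**Theorem 2.** *Let $u_0\in\partial f(x_0)$ and $v_0\in\partial g(x_0)$. Put $\Delta=\varphi(x_0)-\varphi^\star$ and $\Gamma_0=\|u_0+v_0+\nabla h(x_0)\|$. Run Algorithm 1 from $w_1=x_0+\rho u_0$, with $\rho=1/(L\tau)$ and $\beta_t=0$. Then*

$$\sum_{t\ge1}\|G(w_t)\|^2\le40L\Delta+\Gamma_0^2,$$

*and each $z_t$ is $2\|G(w_t)\|$-stationary. Hence an $\epsilon$-stationary point is found within $\lceil4(40L\Delta+\Gamma_0^2)/\epsilon^2\rceil$ blocks, and every cluster point of $(z_t)$ is stationary.*

For GW one can take $x_0=pq^\top$ and $u_0=v_0=0$. The certificate $\|G(w_t)\|$ is available at the end of each block.

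## 5 LOWER BOUNDS

A *span method* starts at the origin and queries $\nabla h$ and the projections onto $A$ and $B$. Each query point, and the output, must lie in the linear span of the previous answers. TOS with any pattern of delays and Algorithm 1 are span methods when started at the origin.

**Theorem 3.** *There is a universal constant $c_0>0$ such that the following holds for all $\sigma\ge3$ and $L,R,\Lambda>0$.*

*(a) If $0<\epsilon\le c_0LR^2$, there is an instance of Corollary 1, with $w_1=0$, on which every span method needs at least $c_0\sqrt{LR^2/\epsilon}$ gradients and at least $c_0\sigma\sqrt{LR^2/\epsilon}$ projections to output an $\epsilon$-solution.*

*(b) If $0<\epsilon^2\le c_0\Lambda$, there is a polyhedral instance of Theorem 2, with $x_0=u_0=v_0=0$ and $L\Delta+\Gamma_0^2\le\Lambda$, on which every span method needs at least $c_0\Lambda/\epsilon^2$ gradients and at least $c_0\sigma\Lambda/\epsilon^2$ projections to output an $\epsilon$-stationary point.*

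Reuse is therefore necessary. On these instances, a method that evaluates a gradient at every splitting step uses $\Omega(\sigma)$ times as many gradients as Algorithm 1.

**Parallel gradient computations.** Suppose a gradient takes time $t_\nabla$ and a projection takes time $t_P$. Even if the two run concurrently on separate streams, part (a) forces a running time of $\Omega\big((t_\nabla+\sigma t_P)\sqrt{LR^2/\epsilon}\big)$. Algorithm 1 attains this oracle time sequentially, for every ratio $t_\nabla/t_P$. The same reasoning applies to part (b).

## 6 CONCLUDING REMARKS

A fixed number of anchored splitting steps per gradient gives the convex and non-convex rates of exact projection. For span methods over polyhedra, this determines the worst-case cost in both gradients and projections.

The results have three limitations. The lower bounds concern the class of polyhedral pairs, and we have not shown that the transportation polytope itself requires $n^{3/2}$ steps per gradient. The guarantees apply to Algorithm 1, not to the unanchored iteration. Finally, the block length in equation 7 is a worst-case choice that we have not tested numerically. When the multipliers are small and the accuracy is modest, the sliding bounds can be better. Choosing $\tau$ from the observed trajectory is a natural next problem.

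## A THE CONDITION NUMBER

**Lemma 2 (exchange).** *If $F_r(z)$ and $F_{r'}(z')$ are finite, there is a vector $e$ with $\|e\|\le\sigma\|r-r'\|$ and*

$$F_{r'}(z+e)+F_r(z'-e)\le F_r(z)+F_{r'}(z').$$

*Proof.* Put $x=z+r$ and $x'=z'+r'$. Let $K_f$ be the set of vectors whose inner product with each $a_i$ lies between $0$ and $\langle a_i,x'-x\rangle$. Define $K_g$ in the same way from the $b_j$ and $z'-z$. Both polyhedra contain $0$. The polyhedron

$$\{e:\ e+r'-r\in K_f,\ e\in K_g\}$$

contains $z'-z$. Let $e$ be its point of least norm.

By optimality and Carathéodory's theorem, $-e$ is a nonnegative combination of linearly independent active outward normals. Write $-e=u+v$, where $u$ collects the normals of $K_f$ and $v$ those of $K_g$. Since both sets contain $0$, we have $\langle u,e+r'-r\rangle\ge0$ and $\langle v,e\rangle\ge0$. Equation 4 then gives

$$\|e\|^2=-\langle u+v,e\rangle\le\langle u,r'-r\rangle\le\sigma\|e\|\,\|r'-r\|.$$

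A convex function $\phi$ on the line satisfies $\phi(t+\delta)+\phi(t'-\delta)\le\phi(t)+\phi(t')$ whenever $\delta$ lies between $0$ and $t'-t$. Apply this to each $f_i$ with $\delta=\langle a_i,e+r'-r\rangle$ and to each $g_j$ with $\delta=\langle b_j,e\rangle$, and sum. ∎

**Proof of Lemma 1.** For $z,z',e$ as in Lemma 2, testing the suprema at $z+e$ and $z'-e$ gives

$$\psi(\lambda,r')+\psi(\lambda',r)\ge\langle\lambda,z\rangle-F_r(z)+\langle\lambda',z'\rangle-F_{r'}(z')+\langle\lambda-\lambda',e\rangle.$$

The last term is at least $-\sigma\|\lambda-\lambda'\|\|r-r'\|$. Take the supremum over $z$ and $z'$. ∎

**Proof of Proposition 1.** The $a$'s are the coordinate matrices, and the $b$'s are the indicator matrices of rows and columns. Fix an independent family $(I,J)$ and put $\lambda=u+v$. We have $v_{ij}=\mu_i+\nu_j$, where the coefficients vanish at rows and columns outside $J$.

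Let $\mathcal G$ be the bipartite graph on the rows and columns whose edges are the entries outside $I$. Then $v=\lambda$ on the edges of $\mathcal G$. Each component of $\mathcal G$ contains a node outside $J$. Otherwise, the sum of its row indicators minus the sum of its column indicators would be supported on $I$, contradicting independence.

Fix $(i,j)\in I$, so that $u_{ij}=\lambda_{ij}-\mu_i-\nu_j$. If $i$ and $j$ are connected in $\mathcal G$, this is an alternating sum of entries of $\lambda$ around a simple cycle through $(i,j)$. If not, it is an alternating sum along a simple path through $(i,j)$ that joins two nodes outside $J$. In either case there are at most $2\min(m,n)$ entries, so $u_{ij}^2\le2\min(m,n)\|\lambda\|^2$. Summing over $I$ proves the claim. ∎

## B CONVERGENCE GUARANTEES

We begin with the estimates shared by the convex and non-convex cases.

**A potential for the nonsmooth terms.** A *tuple* is a quadruple $(x,z,u,v)$ with $u\in\partial f(x)$ and $v\in\partial g(z)$. For a tuple, set

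$$r=x-z,\qquad\lambda=u+v,\qquad W=\langle\lambda,z\rangle+f^*(u)+g^*(v)-2\psi(\lambda,0).$$

**Lemma 3.** *The value $W$ is finite, and equals $F_0(z)$ if $r=0$. Any two tuples satisfy*

$$W-W'\le\langle\lambda,z-z'\rangle+\langle r,u-u'\rangle+\sigma\|\lambda-\lambda'\|\,(\|r\|+\|r'\|).\tag{9}$$

*Moreover, each tuple admits a point $\tilde z$ with*

$$\|\tilde z-z\|\le\sigma\|r\|,\qquad\lambda\in\partial F_0(\tilde z),\qquad W\ge F_0(\tilde z)+\langle\lambda,z-\tilde z\rangle.\tag{10}$$

*Proof.* The Fenchel–Young inequality gives, for every shift $\hat r$,

$$\psi(\lambda,\hat r)+\langle u,\hat r\rangle\le f^*(u)+g^*(v).\tag{11}$$

Equality holds at $\hat r=r$, where the supremum defining $\psi$ is attained at $z$. In particular, all values of $\psi$ used below are finite. Write $W=P+\delta$, where

$$P=\langle\lambda,z\rangle-\psi(\lambda,0),\qquad\delta=f^*(u)+g^*(v)-\psi(\lambda,0)\ge0.$$

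If $r=0$, then $P=F_0(z)$ and $\delta=0$.

Since $z'$ attains $\psi(\lambda',r')$, we have $\langle\lambda-\lambda',z'\rangle\le\psi(\lambda,r')-\psi(\lambda',r')$. Hence

$$P-P'\le\langle\lambda,z-z'\rangle+\big[\psi(\lambda,r')-\psi(\lambda',r')-\psi(\lambda,0)+\psi(\lambda',0)\big].$$

Next use equation 11 at $\hat r=r$, as an equality for the first tuple and as an inequality for the second:

$$\delta-\delta'\le\langle r,u-u'\rangle+\big[\psi(\lambda,r)-\psi(\lambda',r)-\psi(\lambda,0)+\psi(\lambda',0)\big].$$

Lemma 1 bounds both brackets, which proves equation 9.

For equation 10, take any $z'\in\operatorname{dom}F_0$ and apply Lemma 2 with $r'=0$. Because $z$ minimizes $F_r-\langle\lambda,\cdot\rangle$, we obtain

$$F_0(z+e)-\langle\lambda,z+e\rangle\le F_0(z')-\langle\lambda,z'\rangle.$$

The closed function $F_0-\langle\lambda,\cdot\rangle$ therefore attains its global minimum at some $\tilde z$ in the closed ball of radius $\sigma\|r\|$ about $z$. Finally, $W\ge P=F_0(\tilde z)+\langle\lambda,z-\tilde z\rangle$. ∎

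**One block.** Consider a block started at $w$, with gradient $c=\nabla h(\xi)$. Let $y$ be the point from which its final pair $(x,z)$ is computed. Put $G=G(w)$, $\Gamma=\|G\|$, $u=(y-x)/\rho$ and $v=G-u-c$. The optimality conditions of equation 5 show that $(x,z,u,v)$ is a tuple, with $r=\rho G$ and $\lambda=G-c$. Equation 7 gives $sL\le1/16$.

**Lemma 4.** *Every block satisfies $\|y-w^+\|\le s\Gamma/13$ and*

$$\|z+\rho u-w^+\|\le\frac{s\Gamma}{8},\qquad\|z-\xi\|\le\frac{9s\Gamma}{8},\qquad\sigma\|r\|\le\frac{s\Gamma}{32}.\tag{12}$$

*Proof.* We use Theorem 2.1 of Lieder (2021). It states that if $Q$ is nonexpansive with fixed point $y_Q$, and $y_{k+1}=\frac1{k+2}y_0+\frac{k+1}{k+2}Qy_k$, then $\|y_k-Qy_k\|\le2\|y_0-y_Q\|/(k+1)$.

Put $N=\tau/16\ge32\sigma$, so that $N\|r\|=s\Gamma$. Let $r(\cdot)$ denote the difference $x-z$ in equation 5 as a function of the input point, with $c$ fixed. The map $\mathrm{Id}-2r(\cdot)$ is the composition of the reflected proximal maps of $f$ and $g+\langle c,\cdot\rangle$, so it is nonexpansive. Thus

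$$Q(\cdot)=w+\frac N{N+2}\big(\cdot-2r(\cdot)-w\big)$$

is a contraction with factor $N/(N+2)$. Line 5 is the iteration above with $y_0=w$, and $y=y_{\tau-1}$.

A direct calculation gives $y-Qy=\frac2{N+2}(y-w^+)$. Contractivity then implies $\|y-y_Q\|\le\|y-w^+\|$. Since $(N+2)/\tau\le1/15$, Lieder's bound yields

$$\|y-w^+\|\le\frac{N+2}{\tau}\|w-y_Q\|\le\frac1{15}\big(s\Gamma+2\|y-w^+\|\big).$$

Hence $\|y-w^+\|\le s\Gamma/13$. Also $\|r\|\le\sigma\|r\|\le s\Gamma/32$. The two remaining bounds follow from $z+\rho u=y-r$, from $\|z-\xi\|\le\|r\|+\|y-w\|$, and from $\frac1{13}+\frac1{32}\le\frac18$. ∎

**Comparing two blocks.** Mark the quantities of a second block with primes. We have

$$\langle\lambda,z-z'\rangle+\langle r,u-u'\rangle=\langle G,(z+\rho u)-(z'+\rho u')\rangle-\langle c,z-z'\rangle$$

and $\|\lambda-\lambda'\|\le\Gamma+\Gamma'+\|c-c'\|$. Substitute these into equation 9, apply equation 12, and use

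$$\tfrac18\Gamma(\Gamma+\Gamma')+\tfrac1{32}(\Gamma+\Gamma')^2\le\tfrac14\Gamma^2+\tfrac18\Gamma'^2.$$

The result is

$$W-W'+\langle c,z-z'\rangle\le\langle G,w^+-w'^+\rangle+\frac s4\Gamma^2+\frac s8\Gamma'^2+\frac s{32}(\Gamma+\Gamma')\|c-c'\|.\tag{13}$$

For the primed tuple, this derivation uses only equation 12 and $\Gamma'=\|\lambda'+c'\|$.

### B.1 The convex case

**Proof of Proposition 2.** Let $H=h(\xi)+\langle c,z-\xi\rangle$. Smoothness and convexity give $h(\xi')\ge h(\xi)+\langle c,\xi'-\xi\rangle+\frac1{2L}\|c-c'\|^2$, and therefore

$$H-H'\le\langle c,z-z'\rangle+\langle c-c',z'-\xi'\rangle-\frac1{2L}\|c-c'\|^2.$$

Add this to equation 13. By equation 12, the terms involving $c-c'$ total at most

$$\frac s{32}(\Gamma+37\Gamma')\|c-c'\|-\frac1{2L}\|c-c'\|^2\le\frac{Ls^2}{2\cdot32^2}(\Gamma+37\Gamma')^2\le\frac s{16}(\Gamma^2+\Gamma'^2).$$

Consequently,

$$(W+H)-(W'+H')\le\langle G,w^+-w'^+\rangle+\frac{5s}{16}\Gamma^2+\frac{3s}{16}\Gamma'^2.$$

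Define $E(w)=W+H+\frac{3s}{16}\Gamma^2$. Substituting $w^+=w-sG$ gives equation 8.

A block started at a fixed point $y^\star$ stays there. It has $G=0$ and $x=z=\xi=x^\star$, so $E(y^\star)=\varphi(x^\star)=\varphi^\star$. ∎

**Proof of Theorem 1.** Write $G_t=G(w_t)$, $\Gamma_t=\|G_t\|$ and

$$e_t=E(w_t)-\varphi^\star,\qquad M_t=\langle G_t,w_t-y^\star\rangle-\frac s2\Gamma_t^2.$$

Applying equation 8 to the pairs $(y^\star,w_t)$ and $(w_t,y^\star)$ shows that $0\le e_t\le M_t$.

Let $\kappa_t=(t+3)/4$ and $B_t=\kappa_t(\kappa_t-1)$. Then $B_1=0$, $B_{t+1}-B_t\le\kappa_t/2$ and $\beta_t=(\kappa_t-1)/\kappa_{t+1}$. Define $\zeta_{t-1}=\kappa_tw_t-(\kappa_t-1)w_{t-1}^+$. Then $\zeta_0=w_1$, and line 8 gives $\zeta_t=\zeta_{t-1}-s\kappa_tG_t$. With $e_0=0$, equation 8 implies

$$\begin{aligned}
\frac{\|\zeta_{t-1}-y^\star\|^2-\|\zeta_t-y^\star\|^2}{2s}
&=B_t\Big(\langle G_t,w_t-w_{t-1}^+\rangle-\frac s2\Gamma_t^2\Big)+\kappa_tM_t\\
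&\ge B_t(e_t-e_{t-1})+\kappa_tM_t\\
&\ge B_{t+1}e_t-B_te_{t-1}+\frac{\kappa_t}2M_t.
\end{aligned}$$

Summing over $t$ gives

$$s\sum_{t=1}^T\kappa_tM_t+\|\zeta_T-y^\star\|^2\le D^2.\tag{14}$$

Put $S=\sum_{t\le T}\kappa_t\ge T^2/8$. Then

$$\|\bar x-\bar z\|=\frac{\rho\|\zeta_0-\zeta_T\|}{sS}\le\frac{2\rho D}{sS}\le\frac{256D}{\tau T^2}.$$

For the objective, add the subgradient inequalities for $f$ at $x_t$ and $g$ at $z_t$ to the bound $h(z_t)\le h(x^\star)+\langle c_t,z_t-x^\star\rangle+\frac L2\|z_t-\xi_t\|^2$. By equation 12,

$$\begin{aligned}
f(x_t)+g(z_t)+h(z_t)-\varphi^\star&\le\langle G_t,z_t+\rho u_t-x^\star\rangle+\frac L2\|z_t-\xi_t\|^2\\
&\le\langle G_t,w_t-x^\star\rangle-\Big(1-\frac18-\frac{81}{2048}\Big)s\Gamma_t^2\\
&\le M_t+\langle u^\star,x_t-z_t\rangle.
\end{aligned}$$

Averaging and using equation 14,

$$0\le f(\bar x)+g(\bar z)+h(\bar z)-\varphi^\star-\langle u^\star,\bar x-\bar z\rangle\le\frac{D^2}{sS}\le\frac{128D^2}{\rho\tau T^2}.$$

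The left inequality follows from equation 6. Combining this with the bound on $\|\bar x-\bar z\|$ completes the proof. ∎

The inequality $M_t\ge0$ holds for a block started at any point, and is equivalent to

$$\|w^+-y^\star\|\le\|w-y^\star\|.\tag{15}$$

Since $w_{t+1}$ is a convex combination of $w_t^+$ and $\zeta_t$, equations 14 and 15 show by induction that all $w_t$ and $w_t^+$ lie within distance $D$ of $y^\star$.

**Proof of Corollary 1.** By optimality and Carathéodory's theorem, $-\nabla h(x^\star)$ is a nonnegative combination of independent active normals. Equation 4 thus provides a multiplier satisfying equation 6 with $\|u^\star\|\le\sigma LR$. Hence $\rho\|u^\star\|\le R/512$ and $D\le513R/512$. Theorem 1 gives

$$h(\bar z)-\varphi^\star\le\frac{130LR^2}{T^2},\qquad\sigma\|\bar x-\bar z\|\le\frac{3R}{5T^2}.$$

We also have $\|z_t-x^\star\|\le\frac98s\Gamma_t+\|w_t-y^\star\|\le\frac94D+D\le4R$, so $\|\nabla h(\bar z)\|\le5LR$. By smoothness, every point within $3R/T^2$ of $\bar z$ has loss at most

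$$\varphi^\star+\Big(130+15+\frac92\Big)\frac{LR^2}{T^2}.$$

Lemma 2, with $z=\bar z$, $r=\bar x-\bar z$, $z'=x^\star$ and $r'=0$, supplies a feasible point within $\sigma\|\bar x-\bar z\|$ of $\bar z$.

For equation 1, we use Lemma 7 of Altschuler et al. (2017). In $O(mn)$ operations, it rounds a nonnegative matrix $\bar x$ to $\hat\gamma\in\mathcal T(p,q)$ with

$$\|\hat\gamma-\bar x\|_1\le2\big(\|\bar x1_n-p\|_1+\|\bar x^\top1_m-q\|_1\big),$$

where $\|\cdot\|_1$ is entrywise. The right side is at most $4\sqrt{mn}\|\bar x-\bar z\|$. With $\sigma$ from Proposition 1, $\|\hat\gamma-\bar z\|\le5\sigma\|\bar x-\bar z\|\le3R/T^2$. ∎

**Proof of Corollary 2.** Consider a block with $\operatorname{dist}(w,Y)\le D$. Equation 15 gives $\operatorname{dist}(w^+,Y)\le D$ and $s\Gamma\le2D$. By Lemma 4, $\operatorname{dist}(y,Y)\le2D$ and $\|y-w\|\le\frac98s\Gamma$. Replacing $c$ by $\nabla h(x)$ in equation 5 shows that

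$$\|y-T_{\rm DY}y\|\le\rho\Gamma+\rho L\|y-w\|\le\tfrac98\rho\Gamma.$$

Hence $\operatorname{dist}(w,Y)\le Ks\Gamma$, where $K=\frac98\big(1+\frac{16}{\alpha\tau}\big)$.

For the analysis only, iterate blocks without momentum from $w$, numbering the starting points $j=0,1,\dots$. Let $d_j$ be their distances to $Y$, with corresponding values $E_j$ and $\Gamma_j$. For $j\ge1$, equation 8 gives $\frac s2\Gamma_j^2\le E_{j-1}-E_j$. Since $E_j\ge\varphi^\star$, we have $\Gamma_j\to0$ and thus $d_j\to0$. Moreover,

$$d_j^2-d_{j+1}^2\le2d_js\Gamma_j\le4Ks(E_{j-1}-E_j).$$

Summing over $j\ge1$ gives $\operatorname{dist}(w^+,Y)^2\le4Ks(E(w)-\varphi^\star)$.

The set $Y$ is closed and convex, because $T_{\rm DY}$ is nonexpansive for $\rho<2/L$ (Davis and Yin, 2017). Apply the last bound to each $w_t$, average, and use equation 14 with the fixed point nearest to $w_1$. This yields $\operatorname{dist}(\bar w,Y)^2\le32KD^2/T^2\le D^2/4$. ∎

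### B.2 The non-convex case

**Proof of Theorem 2.** Let $\Phi_t=W_t+h(z_t)$. For $t=0$, use the tuple $(x_0,x_0,u_0,v_0)$, with $\xi_0=x_0$, $c_0=\nabla h(x_0)$ and $w_0^+=w_1$. It satisfies equation 12 trivially, and $\Phi_0=\varphi(x_0)$.

For all $t\ge1$ we have $\|\xi_t-\xi_{t-1}\|\le s\Gamma_{t-1}$. For $t=1$ the left side is zero, and for $t\ge2$ this follows from $w_t=w_{t-1}^+$. Thus

$$\|c_t-c_{t-1}\|\le\frac{\Gamma_{t-1}}{16},\qquad\|z_{t-1}-\xi_t\|\le\frac{17}8s\Gamma_{t-1}.$$

Expanding $h$ around $\xi_t$ gives

$$h(z_t)-h(z_{t-1})-\langle c_t,z_t-z_{t-1}\rangle\le\frac L2\big(\|z_t-\xi_t\|^2+\|z_{t-1}-\xi_t\|^2\big)\le\frac s{2048}\big(81\Gamma_t^2+289\Gamma_{t-1}^2\big).$$

Apply equation 13 to the indices $t$ and $t-1$. The first term on its right side equals $-s\Gamma_t^2$, and the last is at most $\frac s{256}(\Gamma_t^2+\Gamma_{t-1}^2)$. Adding the two estimates,

$$\Phi_t-\Phi_{t-1}\le-0.7\,s\Gamma_t^2+0.3\,s\Gamma_{t-1}^2.\tag{16}$$

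Let $\tilde z_t$ be the point from equation 10. Then $\|\tilde z_t-z_t\|\le s\Gamma_t/32$, and

$$\|\lambda_t+\nabla h(\tilde z_t)\|\le\Gamma_t+L\|\tilde z_t-\xi_t\|\le2\Gamma_t.$$

So $z_t$ is $2\Gamma_t$-stationary. Equation 10 and smoothness also give

$$\Phi_t\ge\varphi(\tilde z_t)+\langle\lambda_t+\nabla h(\tilde z_t),z_t-\tilde z_t\rangle-\frac L2\|z_t-\tilde z_t\|^2\ge\varphi^\star-0.3\,s\Gamma_t^2.$$

Sum equation 16 up to $T$ and use this lower bound on $\Phi_T$:

$$0.4\,s\sum_{t=1}^T\Gamma_t^2\le\Delta+0.3\,s\Gamma_0^2.$$

Since $s=1/(16L)$, the stated bound follows. Finally, $\Gamma_t\to0$ and $\partial F_0$ has a closed graph, so every cluster point is stationary. ∎

## C LOWER BOUNDS

**Proof of Theorem 3.** Let $k=\lfloor\sigma/3\rfloor$. Divide the coordinates of $\mathbb R^{3kJ}$ into $J$ consecutive groups of length $3k$, with $J$ chosen below.

*The constraints.* For neighbors $i,i+1$ in the same group, impose $x_i=x_{i+1}$. Let $A$ be defined by the constraints with $i$ odd and $B$ by those with $i$ even. Then $A\cap B$ consists of the vectors that are constant on each group.

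Expand $\lambda=u+v$ in the constraint normals. Each coefficient is a partial sum of $\lambda$ within one group, so its square is at most $3k$ times the squared norm of $\lambda$ on that group. The normals of $A$ are orthogonal, have squared norm $2$, and number at most $3k/2$ per group. Hence $\|u\|\le3k\|\lambda\|$, and equation 4 holds.

*The loss.* Let $P_j(x)$ and $Q_j(x)$ be $k^{-1/2}$ times the sums of $x$ over the first and last thirds of group $j$. These linear functionals are orthonormal. On $A\cap B$ they have a common value $\theta_j$, and $\|x\|^2=3\|\theta\|^2$.

Take $\omega_0:\mathbb R\to\mathbb R$ and $\omega:\mathbb R^2\to\mathbb R$ with $C$-Lipschitz gradients and $\nabla\omega(0,0)=0$. For $\eta>0$, define

$$h(x)=\frac{L\eta^2}{C}\Big[\omega_0\Big(\frac{P_1(x)}\eta\Big)+\sum_{j<J}\omega\Big(\frac{Q_j(x)}\eta,\frac{P_{j+1}(x)}\eta\Big)\Big].$$

The summands depend on disjoint coordinates, so $h$ is $L$-smooth.

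*Progress of a span method.* Track the largest index at which some answer so far is nonzero. A projection raises this index by at most one and never enters a new group. While the index lies in the first two thirds of group $j$, no gradient is nonzero beyond the first third of that group. While it lies in the last third, no gradient is nonzero beyond the first third of group $j+1$. The gradient at the origin is supported on the first third of group 1.

Thus entering each group takes a gradient, and crossing each middle third takes at least $k$ projections. The output vanishes on group $J$ unless the method uses at least $J$ gradients and at least $k(J-1)$ projections. It remains to choose the loss so that such an output fails.

*(a)* Take $\omega_0(t)=(t-1)^2$, $\omega(t,t')=(t-t')^2$, $C=4$, and

$$J=\Big\lfloor\sqrt{LR^2/(49\epsilon)}\Big\rfloor,\qquad\eta=R/\sqrt{3J}.$$

The solution has $\theta_j=\eta$ for all $j$. It has norm $R$, zero loss and zero gradient. A feasible point within $\epsilon/(LR)\le\eta/2$ of an output that vanishes on group $J$ has $|\theta_J|\le\eta/2$. By the Cauchy–Schwarz inequality, its loss is at least

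$$\frac L4\cdot\frac{(\eta/2)^2}{J}=\frac{LR^2}{48J^2}>\epsilon.$$

*(b)* Carmon et al. (2020, Lemmas 1–3) construct $\omega_0$ and $\omega$ as above, with a universal constant $C\ge1$, such that for every $J$ the function

$$\Omega(\theta)=\omega_0(\theta_1)+\sum_{j<J}\omega(\theta_j,\theta_{j+1})$$

satisfies $\Omega(0)-\inf\Omega\le12J$, and $\|\nabla\Omega(\theta)\|>1$ whenever $|\theta_J|<1$.

Take $\eta=\sqrt3\,C\epsilon/L$. A feasible point within $\epsilon/L$ of an output that vanishes on group $J$ has $|\theta_J|<\eta$. At that point, the projection of $\nabla h$ onto the subspace $A\cap B$ has norm

$$\frac{L\eta}{\sqrt3\,C}\,\|\nabla\Omega(\theta/\eta)\|>\epsilon,$$

so the output is not $\epsilon$-stationary. Finally, $L\Delta\le36CJ\epsilon^2$ and $\Gamma_0=\sqrt3\,|\omega_0'(0)|\,\epsilon$. Thus $L\Delta+\Gamma_0^2\le C'J\epsilon^2$ for a universal $C'$, and we take $J=\lfloor\Lambda/(C'\epsilon^2)\rfloor$.

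In both cases, a sufficiently small $c_0$ ensures $J\ge2$ and gives the stated counts. ∎
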